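# The Number of KKT Index Sets in Norm-Independent Formulae for the Calmness Modulus in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a canonically perturbed linear program with $n$ variables and $m$ constraints, with the supremum norm on the right-hand side. Cánovas, Henrion, López and Parra expressed the calmness modulus of its argmin mapping, for every norm on the variables, as a maximum over the minimal Karush–Kuhn–Tucker index sets, whose number can be of order $m^n$. We determine how far this family can be reduced independently of the norm. For fixed $n\ge3$, some subfamily of $O(m^{n-2})$ sets always gives the exact modulus. This order is optimal, even with a Slater point and a unique solution. It is also optimal among all formulae which write the modulus as the inverse distance from the origin to a norm-independent union of closed convex sets. If a fixed error factor larger than one is allowed, $O(m^{\lfloor n/2\rfloor})$ index sets suffice. For $n\ge4$, whatever the factor, $\Omega(m^{\lfloor (n-1)/2\rfloor})$ may be necessary when the optimal set is a half-line, whereas a number independent of $m$ suffices when it is a singleton.

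**Keywords** Calmness · Linear programming · Argmin mapping · KKT index sets · Extreme points

**Mathematics Subject Classification** 90C31 · 49J53 · 90C05 · 52B05

## 1 Introduction

This paper is motivated by the formula of Cánovas, Henrion, López and Parra [1, Corollary 4.1] for the *calmness modulus* of the argmin mapping of a linear program. That formula is a maximum of calmness moduli of linear inequality systems, one for each *minimal Karush–Kuhn–Tucker (KKT) index set*. Each term can be evaluated from the nominal data by means of [2, Theorem 4]. The earlier exact expressions in [3,4] require a unique optimal solution, and this assumption is removed in [1] by discarding the KKT index sets which are not minimal. The formula has since been used to obtain the Lipschitz upper semicontinuity modulus [5] and the Hoffman constant [6] of the argmin mapping, still with the whole family of minimal sets (see [6, Theorem 2]).

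With $n$ variables and $m$ constraints, this family can have of the order of $m^n$ members. We ask how many more of them can be discarded. For a single norm on the variables, one set trivially attains the maximum. However, the family in [1] is selected without reference to the norm and serves for all norms at once, and we require the same of its subfamilies. We are not aware of earlier bounds for this problem, apart from the count of all KKT index sets.

Our main result is that, for fixed $n\ge3$ and the supremum norm on the right-hand side (RHS), the number of sets needed in the worst case has order exactly $m^{n-2}$. The lower bound is attained by programs with a Slater point and a unique solution. It is not a defect of the KKT approach, since it holds for every representation of the modulus as the inverse distance to a norm-independent union of closed convex sets. For the feasible set mapping, by comparison, [2] provides such a representation with $O(m^{\lfloor n/2\rfloor})$ sets.

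We also study estimates within a fixed factor $\alpha>1$. Here uniqueness becomes decisive. With a unique solution, a number of sets independent of $m$ is enough. In general, for $n\ge4$, the worst case lies between the orders $m^{\lfloor (n-1)/2\rfloor}$ and $m^{\lfloor n/2\rfloor}$, however large $\alpha$ is. These orders coincide when $n$ is odd.

The proofs deal with the set of all optimal solutions obtained when the RHS ranges over a box centred at the origin. Such sets are familiar in interval linear programming [7,8], and our upper bound is a count of the extreme points of their convex hull. We use the upper bound theorem for polytopes [9,10]. The device of placing many points on a sphere by a pigeonhole argument goes back to Behrend [11]. Rounding to a grid in adapted coordinates is standard in geometric approximation [12].

Section 2 contains the notation and preliminary results. Section 3 deals with exact formulae and Sect. 4 with estimates. Some remaining questions are listed in Sect. 5, and Sect. 6 gives the conclusions.

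## 2 Preliminaries

We write conv and cone for the convex and conical convex hulls, with $\operatorname{cone}\emptyset=\{0_n\}$. A prime denotes transposition. The space $\mathbb R^n$ carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, and the associated distances are $d$ and $d_*$. Unless otherwise stated, asymptotic notation refers to $m\to\infty$ with $n$ fixed.

A multifunction $\mathcal G$ between normed spaces is *calm* at a point $(\bar y,\bar x)$ of its graph iff there is $\kappa\ge0$ such that $d(x,\mathcal G(\bar y))\le\kappa\|y-\bar y\|$ for all $(y,x)$ in the graph close to $(\bar y,\bar x)$. The infimum of these constants is the *calmness modulus*, $\operatorname{clm}\mathcal G(\bar y,\bar x)$.

We use the following form of the *upper bound theorem* (see [9] and [10, Chapter 5]): for fixed $k$, a polyhedron defined by $m$ inequalities in a $k$-dimensional affine space has $O(m^{\lfloor k/2\rfloor})$ faces.

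### 2.1 Preliminaries on the Argmin Mapping

Given $a_1,\dots,a_m\in\mathbb R^n$, let
$$\mathcal S(c,b):=\arg\min\{c'x:\ a_i'x\le b_i,\ i=1,\dots,m\},$$
where the parameter $(c,b)$ is measured by $\max\{\|c\|_*,\|b\|_\infty\}$. An *instance* consists of the vectors $a_i$ and a nominal point $((\bar c,\bar b),\bar x)$ of the graph of $\mathcal S$. A *Slater point* is a point satisfying all nominal constraints strictly.

Let $T:=\{i:a_i'\bar x=\bar b_i\}$. The family $\mathcal M$ of *minimal KKT index sets* consists of the inclusion-minimal sets $D\subseteq T$ such that $-\bar c\in\operatorname{cone}\{a_i,\ i\in D\}$. For $D\in\mathcal M$, put
$$\mathcal L_D(b,\beta):=\{x:\ a_i'x\le b_i,\ i=1,\dots,m;\ -a_i'x\le\beta_i,\ i\in D\},$$
with the supremum norm on $(b,\beta)$. With $\bar b_D:=(\bar b_i)_{i\in D}$, we abbreviate
$$\kappa:=\operatorname{clm}\mathcal S((\bar c,\bar b),\bar x),\qquad \kappa_D:=\operatorname{clm}\mathcal L_D((\bar b,-\bar b_D),\bar x).$$

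**Theorem 2.1** [1, Corollary 4.1] *For every instance and every norm on $\mathbb R^n$,*
$$\kappa=\max_{D\in\mathcal M}\kappa_D.$$

**Definition 2.1** Let $\alpha\ge1$. A nonempty family $\mathcal N\subseteq\mathcal M$ is *$\alpha$-sufficient* iff
$$\kappa\le\alpha\max_{D\in\mathcal N}\kappa_D\quad\text{for every norm on }\mathbb R^n.$$
We denote by $N_\alpha(n,m)$ the least $N$ such that every instance with $n$ variables and at most $m$ constraints has an $\alpha$-sufficient family with at most $N$ members.

Thus, the 1-sufficient families are those which can replace $\mathcal M$ in Theorem 2.1.

### 2.2 A Primal Description of the Moduli

We associate with an instance the sets
$$P:=\{x:\ a_i'x\le1,\ i\in T\},\qquad P_D:=\{x\in P:\ a_i'x\ge-1,\ i\in D\},$$
$$Z:=\bigcup_{D\in\mathcal M}P_D,\qquad K:=\{x:\ a_i'x\le0,\ i\in T;\ \bar c'x\le0\}.$$
Near $\bar x$, the nominal optimal set coincides with $\bar x+K$. By the KKT conditions, $Z$ is the union of the optimal sets of the problems $\min\{\bar c'x:a_i'x\le b_i,\ i\in T\}$ with $\|b\|_\infty\le1$. It is closed and contains a neighborhood of $0_n$, but it need not be convex.

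**Lemma 2.1** *For each $D\in\mathcal M$ there is a finite set $V_D$ such that $P_D=\operatorname{conv}V_D+K$. For every norm,*
$$\kappa_D=\max_{x\in P_D}d(x,K)=\max_{x\in V_D}d(x,K),\qquad \kappa=\max_{x\in Z}d(x,K).\tag{1}$$

*Proof* By minimality, $-\bar c$ is a combination of the $a_i$, $i\in D$, with positive coefficients. Hence
$$K=\{x:\ a_i'x\le0,\ i\in T;\ a_i'x=0,\ i\in D\},$$
which is the recession cone of $P_D$. This yields $V_D$. It also shows that $\mathcal L_D(\bar b,-\bar b_D)$ coincides with $\bar x+K$ near $\bar x$.

For small $x$, the smallest perturbation of $(\bar b,-\bar b_D)$ which makes $\bar x+x$ feasible has norm
$$\gamma_D(x):=\max\{0;\ a_i'x,\ i\in T;\ -a_i'x,\ i\in D\}.$$
By homogeneity, $\kappa_D$ is the least constant with $d(\cdot,K)\le\kappa_D\gamma_D$ on $\mathbb R^n$. Now $P_D=\{\gamma_D\le1\}$ and $K=\{\gamma_D=0\}$, while $d(\cdot,K)$ is sublinear and vanishes on $K$. The formulae for $\kappa_D$ follow, and Theorem 2.1 gives the one for $\kappa$. □

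*Remark 2.1* Let $Y\subseteq Z$ be finite and nonempty, and suppose that $\kappa\le\alpha\max_{y\in Y}d(y,K)$ for every norm. Choosing for each $y\in Y$ some $D$ with $y\in P_D$, we obtain an $\alpha$-sufficient family with at most $|Y|$ members.

For the lower bounds we use, for $u\ne0_n$ and $\varepsilon>0$, the norms
$$\|x\|_{u,\varepsilon}:=\big((u'x)^2+\varepsilon^2x'x\big)^{1/2}.$$
As $\varepsilon\downarrow0$, their dual unit balls decrease to the segment $[-u,u]$. Put
$$h_D(u):=\max_{x\in P_D}\ \inf_{w\in K}|u'(x-w)|,\qquad h(u):=\max_{D\in\mathcal M}h_D(u).$$
If $u$ is orthogonal to $K$, then $h_D(u)=\max_{x\in P_D}|u'x|$. If $K=\mathbb R_+e$ and $u'e<0$, then $h_D(u)=\max_{x\in P_D}u'x$.

**Lemma 2.2** *The modulus $\kappa_D$ computed with $\|\cdot\|_{u,\varepsilon}$ decreases to $h_D(u)$ as $\varepsilon\downarrow0$. Consequently, every $\alpha$-sufficient family $\mathcal N$ satisfies*
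$$h(u)\le\alpha\max_{D\in\mathcal N}h_D(u)\quad\text{for all }u\neq0_n.$$

*Proof* Interchanging two infima shows that $d(x,K)$ decreases to $\inf_{w\in K}|u'(x-w)|$. This limit is also sublinear in $x$ and vanishes on $K$. All the maxima involved can therefore be taken over the finite set $V_D$. □

## 3 Exact Formulae for the Calmness Modulus

This section has four subsections. The first shows that, in the presence of a Slater point, any reduction of $\mathcal M$ must take the lengths of the vectors $a_i$ into account. The next two give matching bounds on $N_1(n,m)$. The last extends them to formulae which need not involve KKT index sets.

### 3.1 Dependence on the Scale of the Constraints

*Example 3.1* Minimize $x_1+\dots+x_n$ subject to $-sx_l\le0$, for $l=1,\dots,n$ and $s=1,\dots,q$. At $\bar x=0_n$, a minimal KKT index set chooses one $s$ for each $l$, so $|\mathcal M|=(m/n)^n$. The choice $s=1$ for all $l$ gives a polyhedron $P_D$ containing all the others. Hence this set alone is 1-sufficient.

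Multiplying the constraints by positive factors does not alter $\mathcal M$. By the next proposition, for instances with a Slater point no proper subfamily remains 1-sufficient under all such rescalings.

**Proposition 3.1** *Assume that there is a Slater point, and let $D\in\mathcal M$. After the constraints are multiplied by suitable positive factors, $D$ belongs to every 1-sufficient family.*

*Proof* If $\bar c=0_n$, then $\mathcal M=\{\emptyset\}$ and there is nothing to prove. Otherwise, take $x_0$ with $a_i'x_0<0$ for all $i\in T$. Rescale so that $a_i'x_0=-1$ on $D$ and $a_i'x_0=-2$ on $T\setminus D$. Then $x_0\in P_D$.

Let $\widetilde D\in\mathcal M\setminus\{D\}$ and write $-\bar c=\sum_{i\in\widetilde D}\lambda_ia_i$ with all $\lambda_i>0$. Since $\widetilde D\not\subseteq D$ and $\bar c$ is orthogonal to $K$,
$$h_{\widetilde D}(\bar c)\le\sum_{i\in\widetilde D}\lambda_i<\bar c'x_0\le h_D(\bar c).$$
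Now apply Lemma 2.2. □

### 3.2 An Upper Bound via Extreme Points

**Theorem 3.1** *For each $n\ge3$ there is a constant $C_n$ such that every instance with $n$ variables and $m$ constraints admits a set $V\subseteq Z$ with*
$$|V|\le C_nm^{n-2}\quad\text{and}\quad Z\subseteq\operatorname{conv}V+K.\tag{2}$$
*In particular, $\kappa=\max_{v\in V}d(v,K)$ for every norm, and $N_1(n,m)\le C_nm^{n-2}$.*

The proof needs three lemmas. In them we assume the following condition, which is removed afterwards.

**(G)** The vectors $a_i$, $i\in T$, span $\mathbb R^n$, and for each $x\in\mathbb R^n$ the family $(a_i:\ i\in T,\ |a_i'x|=1)$ is linearly independent.

By Lemma 2.1, $\operatorname{conv}Z$ is a polyhedron with recession cone $K$. Under (G) this cone is pointed. Hence $\operatorname{conv}Z=\operatorname{conv}V+K$, where $V\subseteq Z$ is the set of extreme points of $\operatorname{conv}Z$. For $v\in V$, put
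$$U(v):=\{i\in T:a_i'v=1\},\qquad E(v):=\{i\in T:a_i'v=-1\},$$
$$J(v):=\{i\in T:a_i'v\ge-1\}.$$

**Lemma 3.1** *Assume (G) and let $v\in V$. Then:*

(i) *The vectors $a_i$, $i\in U(v)\cup E(v)$, form a basis of $\mathbb R^n$.*

(ii) *If $-\bar c=\sum_{i\in J(v)}\lambda_ia_i$ with $\lambda_i\ge0$ on $J(v)\setminus E(v)$, then $\lambda_i>0$ on $E(v)$.*

(iii) *If $\sum_{i\in J(v)}\mu_ia_i=0_n$ with $\mu_i\ge0$ on $J(v)\setminus E(v)$, then $\mu_i\ge0$ on $E(v)$.*

*Proof* Since $v\in Z$, some $D\in\mathcal M$ is contained in $J(v)$. For every such $D$, $v$ is an extreme point of $P_D$. So the vectors indexed by $U(v)\cup(E(v)\cap D)$ span $\mathbb R^n$. Together with (G), this gives (i) and $E(v)\subseteq D$.

If $\lambda$ in (ii) is nonnegative, its support contains a member of $\mathcal M$, and therefore contains $E(v)$. Fix one nonnegative representation $\lambda^0$. Suppose that some $\lambda$ as in (ii) has a nonpositive coordinate in $E(v)$. On the segment from $\lambda^0$ to $\lambda$, take the first point at which a coordinate in $E(v)$ vanishes. It is a nonnegative representation whose support does not contain $E(v)$, a contradiction.

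For (iii), apply (ii) to $\lambda^0+t\mu$ and let $t\to+\infty$. □

**Lemma 3.2** *Under (G), at most one $v\in V$ has $U(v)=\emptyset$.*

*Proof* Let $v$ and $w$ be such points, and take $l\in T$ with $a_l'v>-1$. By Lemma 3.1(i) and (iii),
$$a_l=-\sum_{i\in E(v)}\mu_ia_i\quad\text{with all }\mu_i\ge0.$$
Then $\sum_i\mu_i=a_l'v<1$. Since $w\in P$, we get $a_l'w\ge-\sum_i\mu_i>-1$. It follows that $a_l'v\le-1=a_l'w$ for all $l\in E(w)$.

By Lemma 3.1(ii), $-\bar c$ has positive coordinates in the basis indexed by $E(w)$. Hence $\bar c'v\ge\bar c'w$, with equality only if $v=w$. Interchanging $v$ and $w$ shows that equality holds. □

The next lemma is the main step. It attaches an interval to each of the extreme points considered, and then limits both the overlaps of these intervals and the number of disjoint ones.

**Lemma 3.3** *Assume (G) and let $F\subseteq T$ with $|F|=n-2$. At most four points $v\in V$ satisfy $|U(v)|=1$ and $F\subseteq E(v)$.*

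*Proof* Let $V_F$ be the set of these points, assumed nonempty. For $v\in V_F$, write $E(v)=F\cup\{i(v)\}$ and $U(v)=\{f(v)\}$. The subspace
$$W:=\{\xi:\ a_l'\xi=0,\ l\in F\}$$
has dimension two. Define
$$\Delta(v):=\{\xi\in W:\ \bar c'\xi=-1;\ a_l'\xi\le0,\ l\in J(v)\setminus E(v)\}.$$

If $\Delta(v)$ were empty, Farkas' lemma would give a representation as in Lemma 3.1(ii) with $\lambda_{i(v)}=0$. So $\Delta(v)$ is a nonempty closed interval, possibly unbounded, of the line $\Lambda:=\{\xi\in W:\bar c'\xi=-1\}$. For $\xi\in\Delta(v)$ we have
$$a_{i(v)}'\xi>0,\qquad\text{and}\qquad a_l'v\le-1\ \text{ for all }l\in T\text{ with }a_l'\xi>0.\tag{3}$$
The second assertion restates the definition. The first follows on multiplying by $\xi$ a nonnegative representation of $-\bar c$ supported in $J(v)$.

*Step 1: no point belongs to three of the intervals.* Fix $\xi\in\Lambda$ and complete it to a basis $\{\xi,e\}$ of $W$. For each $v\in V_F$ with $\xi\in\Delta(v)$, set
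$$g_v:=(a_{i(v)}'\xi)\,a_{f(v)}-(a_{f(v)}'\xi)\,a_{i(v)}.$$
This is a nontrivial nonnegative combination of $a_{f(v)}$ and $a_{i(v)}$, and $g_v'\xi=0$. By Lemma 3.1(i), $g_v$ is not orthogonal to $W$. Thus $g_v'e\ne0$.

Suppose that $\xi\in\Delta(v)\cap\Delta(w)$ and that $g_v'e$ and $g_w'e$ have the same sign. By (3) and $w\in P$,
$$a_{i(v)}'(w-v)\le0,\qquad a_{f(v)}'(w-v)\le0.\tag{4}$$
Hence $g_v'(w-v)\le0$, and symmetrically $g_w'(w-v)\ge0$. As $w-v\in W$, these inequalities force $w-v=\tau\xi$ for some scalar $\tau$. The first inequality in (4) gives $\tau\le0$, and its symmetric counterpart gives $\tau\ge0$. So $v=w$, and there is at most one point for each sign.

*Step 2: no three of the intervals are pairwise disjoint.* Parametrize $\Lambda$ affinely as $\xi(\tau)$. Suppose that $\Delta(v_1),\Delta(v_2),\Delta(v_3)$ are disjoint and appear in this order. Then $\Delta(v_2)$ corresponds to a bounded interval $[\tau_-,\tau_+]$. Its endpoints are determined by indices $l_-,l_+\in J(v_2)\setminus E(v_2)$ with
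$$a_{l_-}'\xi(\tau)=\beta_-(\tau_--\tau),\qquad a_{l_+}'\xi(\tau)=\beta_+(\tau-\tau_+),\qquad\beta_-,\beta_+>0.$$
The first function is positive on $\Delta(v_1)$ and the second on $\Delta(v_3)$.

Let $i:=i(v_2)$. The affine function $a_i'\xi(\tau)$ is positive on $\Delta(v_2)$, and hence on at least one of $\Delta(v_1)$ and $\Delta(v_3)$. Put $I:=F\cup\{l_-,l_+,i\}$. By (3) and the definition of $V_F$, each $l\in I$ satisfies $\min\{a_l'v_1,a_l'v_3\}\le-1$. Since $v_1,v_3\in P$, we obtain, for all $l\in I$,
$$a_l'(v_1+v_3)\le0,\quad\text{with equality only if }|a_l'v_1|=1.\tag{5}$$

Some nontrivial nonnegative combination of $a_{l_-},a_{l_+},a_i$ vanishes on $\Lambda$. Indeed, if $\tau_-=\tau_+$, take $a_{l_-}/\beta_-+a_{l_+}/\beta_+$. Otherwise, write
$$a_i'\xi(\tau)=\gamma_-(\tau-\tau_-)+\gamma_+(\tau_+-\tau),\qquad\gamma_-,\gamma_+>0,$$
and take $a_i+(\gamma_-/\beta_-)a_{l_-}+(\gamma_+/\beta_+)a_{l_+}$.

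Since $\Lambda$ spans $W$, this combination lies in the span of the $a_l$, $l\in F$. We thus have a nontrivial relation $\sum_{l\in I}\mu_la_l=0_n$ with $\mu_l\ge0$ outside $F$. Lemma 3.1(iii), applied at $v_2$, shows that all $\mu_l$ are nonnegative. Multiplying by $v_1+v_3$ and using (5), we find that $|a_l'v_1|=1$ whenever $\mu_l\ne0$. This contradicts (G).

Finally, the least number of points meeting every member of a finite family of intervals equals the largest number of pairwise disjoint members. By Step 2, two points meet all the $\Delta(v)$. Step 1 then gives $|V_F|\le4$. □

*Proof of Theorem 3.1* First assume (G), and classify the points $v\in V$ according to $j:=|U(v)|$. By Lemmas 3.2 and 3.3, at most $1+4\binom m{n-2}$ of them have $j\le1$. Those with $j=n$ are vertices of $P$. Their number is $O(m^{\lfloor n/2\rfloor})$, and $\lfloor n/2\rfloor\le n-2$.

Let $2\le j\le n-1$. Deleting one index from $E(v)$ leaves a set $F$ with $n-j-1$ elements. The polyhedron
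$$\{x\in P:\ a_l'x=-1,\ l\in F\}$$
lies in an affine space of dimension $j+1$, so it has $O(m^{\lfloor (j+1)/2\rfloor})$ faces. The face determined by $U(v)$ contains $v$ and has dimension at most one. Such a face contains at most two points of $V$, because three extreme points are never collinear. Summing over $F$, the number of points with this value of $j$ is
$$O\big(m^{n-j-1+\lfloor (j+1)/2\rfloor}\big)=O\big(m^{n-1-\lfloor j/2\rfloor}\big)=O(m^{n-2}).$$
This proves (2) under (G).

Next assume only that the $a_i$, $i\in T$, span $\mathbb R^n$. For each linearly dependent subfamily, fix a nontrivial relation $\sum\mu_ia_i=0_n$. Given $0<\varepsilon\le1$, choose $r\in[1,1+\varepsilon]^T$ outside the finitely many hyperplanes $\sum\pm\mu_ir_i=0$. The vectors $a_i/r_i$ satisfy (G) and give the same $\mathcal M$ and $K$. The corresponding set $Z^\varepsilon$ satisfies $Z\subseteq Z^\varepsilon\subseteq(1+\varepsilon)Z$. So the set $V^\varepsilon$ of extreme points of its convex hull obeys the cardinality bound already proved, and
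$$V^\varepsilon\subseteq(1+\varepsilon)Z,\qquad Z\subseteq\operatorname{conv}V^\varepsilon+K.$$
Each point of $V^\varepsilon$ solves a nonsingular system of equations $a_i'x=\pm r_i$, so these sets are uniformly bounded. Along a suitable sequence $\varepsilon\downarrow0$ they converge to a finite set $V$. It satisfies (2), since $Z$ and $K$ are closed.

Finally, let $H:=\operatorname{span}\{a_i,\ i\in T\}$ be a proper subspace. Append a basis of $H^\perp$ as additional active constraints. Since $\bar c\in H$, this does not change $\mathcal M$. The new sets $\widetilde Z$ and $\widetilde K$ satisfy
$$\widetilde Z\subseteq Z\subseteq\widetilde Z+H^\perp,\qquad\widetilde K+H^\perp\subseteq K.$$
A set $V$ for the enlarged instance, which has at most $m+n$ constraints, therefore serves for the original one. The last assertions of the theorem follow from (1) and Remark 2.1. □

### 3.3 A Matching Lower Bound

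Let $p,q\ge2$ be integers. On $\{0,\dots,q-1\}^p$, the sum of the coordinates takes at most $pq$ values. Let $L$ be a most frequent one. Then $L\ge1$, and
$$\Gamma:=\Big\{\sigma\in\{0,\dots,q-1\}^p:\ \sum_l\sigma_l=L\Big\}\quad\text{satisfies}\quad|\Gamma|\ge\frac{q^{p-1}}p.\tag{6}$$

Given positive numbers $\delta,r_0,\dots,r_{q-1}$, consider the following problem in $(y,z)\in\mathbb R^p\times\mathbb R$:
$$\begin{array}{ll}\text{Min}&y_1+\dots+y_p+Lz\\ \text{s.t.}&-(y_l+sz)/r_s\le0,\quad l=1,\dots,p,\ \ s=0,\dots,q-1,\\ &-z/\delta\le0.\end{array}\tag{7}$$
Its feasible set is the nonnegative orthant, the all-ones vector is a Slater point, and the origin is the only solution. We label the constraints of the first group by the pairs $(l,s)$. The next lemma shows that a KKT index set has to distribute a budget $L$ among the $p$ coordinates.

**Lemma 3.4** *For problem (7), the following hold.*

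(i) *For each $\sigma\in\Gamma$, the set $D_\sigma:=\{(l,\sigma_l):l=1,\dots,p\}$ belongs to $\mathcal M$.*

(ii) *Every $D\in\mathcal M$ contains some pair $(l,s)$ for each $l$. The vector $s(D)$ with coordinates $s_l(D):=\min\{s:(l,s)\in D\}$ satisfies $\sum_ls_l(D)\le L$.*

(iii) *Every $(y,z)\in P_D$ satisfies $y_l\le r_{s_l(D)}+q\delta$ for all $l$.*

*Proof* After the positive scale factors are absorbed into the multipliers, the KKT equations read
$$\sum_s\lambda_{l,s}=1\quad(l=1,\dots,p),\qquad\sum_{l,s}s\lambda_{l,s}+\lambda_0=L,\qquad\lambda\ge0.$$
This gives (i) and (ii). For (iii), combine $y_l+s_l(D)z\le r_{s_l(D)}$ with $z\ge-\delta$. □

**Theorem 3.2** *Let $n\ge3$ and $q\ge2$. There is an instance with $n$ variables, $(n-1)q+1$ constraints, a Slater point and a unique solution, for which every 1-sufficient family has at least $q^{n-2}/(n-1)$ members.*

*Proof* Take (7) with $p=n-1$ and $r_s=\sqrt{s+1}$. For $\sigma\in\{0,\dots,q-1\}^p$ write $r(\sigma):=(r_{\sigma_1},\dots,r_{\sigma_p})$, and put $\rho:=L+p$. For $\sigma\in\Gamma$, the vector $u_\sigma:=(r(\sigma),0)$ belongs to $P_{D_\sigma}$ and satisfies $u_\sigma'u_\sigma=\rho$. Hence $h(u_\sigma)\ge\rho$.

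Let $D\in\mathcal M$ with $s(D)\ne\sigma$. By Lemma 3.4(ii), $\|r(s(D))\|_2^2\le\rho$. Since $r(s(D))\ne r(\sigma)$, it follows that $r(\sigma)'r(s(D))<\rho$. For $x=(y,z)\in P_D$, the constraints with $s=0$ give $y_l\ge-1$. Together with Lemma 3.4(iii), this yields
$$-\sum_lr_{\sigma_l}\le u_\sigma'x\le r(\sigma)'r(s(D))+q\delta\sum_lr_{\sigma_l}.$$
Moreover, $\sum_lr_{\sigma_l}<\sum_lr_{\sigma_l}^2=\rho$, because $L\ge1$. There are finitely many pairs $(\sigma,s(D))$, so we can fix $\delta>0$ such that
$$h_D(u_\sigma)<\rho\le h(u_\sigma)\quad\text{whenever }\sigma\in\Gamma,\ D\in\mathcal M,\ s(D)\ne\sigma.\tag{8}$$
By Lemma 2.2, a 1-sufficient family contains, for each $\sigma\in\Gamma$, some $D$ with $s(D)=\sigma$. The conclusion follows from (6). □

**Corollary 3.1** *For $n\ge3$ and $m\ge2n-1$,*
$$\frac1{n-1}\left\lfloor\frac{m-1}{n-1}\right\rfloor^{n-2}\le N_1(n,m)\le C_nm^{n-2}.$$

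*Remark 3.1* (i) Already for $m=2n-1$, the lower bound is exponential in $n$.

(ii) Only norms induced by inner products have been used, and each of them becomes Euclidean after a linear change of variables. Hence the lower bound also applies, with the Euclidean norm fixed, to any rule for selecting a subfamily which is exact on all instances and, like $\mathcal M$, invariant under invertible linear changes of variables.

### 3.4 Application to General Point-Based Formulae

By a *distance formula of length $N$* for an instance we mean nonempty closed convex sets $G_1,\dots,G_N\subseteq\mathbb R^n$ such that
$$\kappa=\Big(\min_{j=1,\dots,N}d_*(0_n,G_j)\Big)^{-1}\quad\text{for every norm on }\mathbb R^n.\tag{9}$$
For $N=0$, the right-hand side is read as zero. The sets $G_j$ may depend on the nominal data in any way. Theorem 2.1, combined with [2, Theorem 4], is a formula of this kind.

**Theorem 3.3** *Let $n\ge3$.*

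(i) *Every instance with $n$ variables and $m$ constraints has a distance formula of length at most $C_nm^{n-2}$, with polyhedral sets.*

(ii) *Every distance formula for the instance constructed in Theorem 3.2 has length at least $q^{n-2}/(n-1)$.*

*Proof* (i) Take $V$ from Theorem 3.1, and let $K^\circ$ be the polar cone of $K$. For $v\in V\setminus K$, set $G_v:=\{u\in K^\circ:u'v\ge1\}$. The duality relation
$$d(v,K)=\max\{u'v:\ u\in K^\circ,\ \|u\|_*\le1\}$$
gives $d(v,K)=d_*(0_n,G_v)^{-1}$. Thus these sets satisfy (9).

(ii) Assume (9) and let $G:=\bigcup_jG_j$. Since $\kappa$ is finite, $0_n\notin G$. If $u\in G$, then $\kappa\ge1$ for each norm $\|\cdot\|_{u,\varepsilon}$, because $u$ lies in its dual unit ball. By Lemma 2.2, $h\ge1$ on $G$.

Conversely, let $h(u)=1$. Then $\kappa\ge1$ for each $\|\cdot\|_{u,\varepsilon}$, so all the corresponding dual unit balls meet the closed set $G$. By compactness, $[-u,u]$ meets $G$. As $h(tu)=|t|$ and $h\ge1$ on $G$, either $u$ or $-u$ belongs to $G$.

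For each $\sigma\in\Gamma$ we can therefore choose the sign so that $\hat u_\sigma:=\pm u_\sigma/h(u_\sigma)\in G$. Let $\sigma\ne\tau$ in $\Gamma$ and $D\in\mathcal M$. Both $h_D(\hat u_\sigma)$ and $h_D(\hat u_\tau)$ are at most 1, and by (8) at least one of them is smaller. Here $K=\{0_n\}$, so $h_D$ is convex. Consequently,
$$h\big(\tfrac12(\hat u_\sigma+\hat u_\tau)\big)<1.$$
This midpoint is not in $G$, so no $G_j$ contains both points. Hence $N\ge|\Gamma|$. □

*Remark 3.2* For a linear system with $M$ inequalities, the terms of the formula in [2, Theorem 4] correspond to faces of the associated polyhedron $P$. There are $O(M^{\lfloor n/2\rfloor})$ of them. By Theorem 3.3(ii), for fixed $n\ge5$ one cannot in general reproduce $\kappa$, for all norms, as the maximum of the calmness moduli of a bounded number of linear systems in $\mathbb R^n$ with $O(m)$ inequalities each.

## 4 Estimating the Calmness Modulus within a Fixed Factor

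We now allow $\alpha>1$. Under uniqueness, a standard covering argument removes the dependence on $m$.

**Proposition 4.1** *If $\mathcal S(\bar c,\bar b)=\{\bar x\}$ and $\alpha>1$, there is an $\alpha$-sufficient family with at most $\big(\frac{3\alpha-1}{\alpha-1}\big)^n$ members.*

*Proof* Here $K=\{0_n\}$, so $B:=\operatorname{conv}(Z\cup-Z)$ is the unit ball of a norm. Let $\eta:=1-1/\alpha$. Take a maximal set $Y\subseteq Z$ whose points are at mutual distances greater than $\eta$ in that norm. Then $Z\subseteq Y+\eta B$, and comparing volumes gives $|Y|\le(1+2/\eta)^n$.

For an arbitrary norm, (1) gives $\kappa=\max_{x\in Z}\|x\|=\max_{x\in B}\|x\|$. Hence $\kappa\le\max_{y\in Y}\|y\|+\eta\kappa$, and Remark 2.1 applies. □

This argument fails without uniqueness, since $d(\cdot,K)$ need not be an even function. We replace it with a one-sided rounding inside each simplex of a triangulation.

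**Theorem 4.1** *For $n\ge2$ and $\alpha>1$ there is a constant $C_{n,\alpha}$ such that*
$$N_\alpha(n,m)\le C_{n,\alpha}\,m^{\lfloor n/2\rfloor}\quad\text{for all }m\ge1.$$

*Proof* Choose $\eta>0$ with $(1+\eta)(1+2n\eta)\le\alpha$, and put $X:=(1+\eta)^{-1}\bigcup_{D\in\mathcal M}V_D$. Then $X\subseteq Z$ and $\kappa=(1+\eta)\max_{x\in X}d(x,K)$ for every norm.

Replace the right-hand sides defining $P$ with generic numbers in $[(1+\eta)^{-1},1]$, and intersect with a large generic box. This gives a simple polytope $Q$ with at most $m+2n$ facets, which contains $0_n$ in its interior and satisfies $X\subseteq Q\subseteq P$. The barycentric subdivision of its boundary has $n!$ maximal simplices for each vertex of $Q$. Joining them to the origin, we cover $Q$ by $O(m^{\lfloor n/2\rfloor})$ simplices
$$\Sigma=\operatorname{conv}\{0_n,x_1,\dots,x_n\}\subseteq P.$$

Fix one of them. Let $\rho_j>0$ be the largest $\rho\in[0,1]$ with $\rho x_j\in Z$, and put $p_j:=\rho_jx_j$. Let $Y_\Sigma$ consist of $p_1,\dots,p_n$ and of those points
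$$(1+n\eta)^{-1}\sum_j\theta_jp_j,\qquad\theta_j\in\eta\mathbb Z\cap[0,2],$$
which belong to $Z$. Thus $|Y_\Sigma|\le n+(1+2/\eta)^n$.

Take $x=\sum_j\mu_jx_j\in\Sigma\cap Z$, and $D\in\mathcal M$ with $x\in P_D$. Since $x-\mu_jx_j\in\Sigma\subseteq P$,
$$a_i'(\mu_jx_j)=a_i'x-a_i'(x-\mu_jx_j)\ge-2\quad\text{for }i\in D.$$
So $\mu_jx_j/2\in P_D$, and $\mu_j\le2\rho_j$. Hence $x=\sum_j\theta_jp_j$ with all $\theta_j\in[0,2]$.

Round each $\theta_j$ down to a multiple $\tilde\theta_j$ of $\eta$, and let $\tilde x:=\sum_j\tilde\theta_jp_j\in\Sigma$. For $i\in D$,
$$a_i'\tilde x=a_i'x-\sum_j(\theta_j-\tilde\theta_j)a_i'p_j\ge-1-n\eta.$$
Therefore $\tilde x/(1+n\eta)$ belongs to $P_D$, and thus to $Y_\Sigma$. By sublinearity, for every norm,
$$d(x,K)\le d(\tilde x,K)+\eta\sum_jd(p_j,K)\le(1+2n\eta)\max_{y\in Y_\Sigma}d(y,K).$$
Since the simplices cover $X$, Remark 2.1 applies to $Y:=\bigcup_\Sigma Y_\Sigma$. □

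The next theorem shows that the exponent is optimal for odd $n\ge5$. It also shows that a one-dimensional optimal set already rules out any bound independent of $m$.

**Theorem 4.2** *Let $n\ge4$, $k:=\lfloor (n-1)/2\rfloor$, $q\ge2$ and $\alpha\ge1$. There is an instance with $n$ variables, at most $2nq$ constraints, a Slater point and a half-line as optimal set, for which every $\alpha$-sufficient family has at least $q^k/(k+1)$ members.*

*Proof* Put $p:=k+1$, $\nu:=n-k-2$ and $R:=4\alpha$. Note that $\nu\ge\max\{1,k-1\}$. Take $L$ and $\Gamma$ from (6). In this proof, the constants in $O(\delta)$ and $O(\delta^2)$ depend only on $n$, $q$ and $R$.

The variables are $x=(y,z,t)\in\mathbb R^p\times\mathbb R^\nu\times\mathbb R$. For $\delta>0$, define the linear forms
$$w_1:=t,\qquad w_l:=t+\delta^{-2}z_{l-1}\quad(2\le l\le k),$$
$$\varphi_{l,j}(x):=w_l-(R^j+R^{j+1})y_l+R^{2j+1}y_p\quad(1\le l\le k,\ -q\le j\le q-1).$$
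Consider, at $\bar x=0_n$, the problem
$$\begin{array}{lll}\text{Min}&\sum_ly_l+L\sum_iz_i\\ \text{s.t.}&-(y_l+sz_1)/R^s\le0,&1\le l\le p,\ \ 0\le s\le q-1,\\ &-z_i/\delta\le0,&1\le i\le\nu,\\ &-\varphi_{l,j}(x)/\delta\le0,&1\le l\le k,\ \ -q\le j\le q-1.\end{array}\tag{10}$$
It has $(3k+1)q+\nu\le2nq$ constraints. Taking all $y_l$ and $z_i$ equal to one and $t$ large gives a Slater point. The optimal set is $K=\mathbb R_+e$, where $e$ is the unit vector of the variable $t$.

The coefficient of $t$ in the KKT equations forces all multipliers of the last group to vanish. Hence the members of $\mathcal M$ are those of (7), with $r_s=R^s$ and $z=z_1$, enlarged by the indices of the constraints $-z_i/\delta\le0$, $i\ge2$. We keep the notation $D_\sigma$ and $s(D)$ for the enlarged sets. Lemma 3.4 remains valid for them.

Fix $\sigma\in\Gamma$. For $l\le k$, put $j_l:=\sigma_l-\sigma_p$ and
$$\psi_l:=\frac{\varphi_{l,j_l}+\varphi_{l,j_l-1}}{R^{\sigma_l}(R^{j_l+1}-R^{j_l-1})}.$$
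Define $u_\sigma$ by
$$u_\sigma'x:=R^{-\sigma_p}y_p-\sum_{l=1}^k\psi_l(x).$$
Since $u_\sigma'e<0$, we have $h_D(u_\sigma)=\max_{x\in P_D}u_\sigma'x$ for all $D\in\mathcal M$.

We first bound this quantity from above. On $P$ we have $\varphi_{l,j}\ge-\delta$. Moreover,
$$\varphi_{l,j}(x)-\varphi_{l,j-1}(x)=(R^{j+1}-R^{j-1})(R^jy_p-y_l).$$
Consequently, for $x\in P$ and $l\le k$,
$$\psi_l(x)\ge\max\{0,\ R^{-\sigma_p}y_p-R^{-\sigma_l}y_l\}-O(\delta),$$
and so
$$u_\sigma'x\le\min_{l=1,\dots,p}R^{-\sigma_l}y_l+O(\delta).$$
If $s(D)\ne\sigma$, then Lemma 3.4(ii) gives an index $l$ with $s_l(D)\le\sigma_l-1$. By Lemma 3.4(iii),
$$h_D(u_\sigma)\le R^{-1}+O(\delta)\quad\text{whenever }s(D)\ne\sigma.\tag{11}$$

For a bound from below, let $x^\sigma$ be the point with $y_l=R^{\sigma_l}$ for $l\le p$, with $w_l=y_l^2/y_p$ for $l\le k$, and with $z_i=0$ for $i\ge k$. All its coordinates $z_i$ are $O(\delta^2)$, and
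$$\varphi_{l,j}(x^\sigma)=y_p(R^{j_l}-R^j)(R^{j_l}-R^{j+1})\ge0,$$
with equality for $j\in\{j_l-1,j_l\}$. Thus $u_\sigma'x^\sigma=1$. For small $\delta$, this point also satisfies, for all $l$, $s$ and $i$,
$$y_l+sz_1\ge0,\qquad y_l+\sigma_lz_1\le2R^{\sigma_l},\qquad|z_i|\le\delta.$$
Hence $x^\sigma/2\in P_{D_\sigma}$, and $h(u_\sigma)\ge1/2$.

Since $R=4\alpha$, by (11) we can fix $\delta$ so small that
$$\alpha h_D(u_\sigma)<\tfrac12\le h(u_\sigma)\quad\text{whenever }\sigma\in\Gamma,\ s(D)\ne\sigma.$$
By Lemma 2.2, an $\alpha$-sufficient family contains, for each $\sigma\in\Gamma$, some $D$ with $s(D)=\sigma$. Now (6) completes the proof. □

**Corollary 4.1** *For every fixed odd $n\ge5$ and every fixed $\alpha>1$,*
$$N_1(n,m)=\Theta\big(m^{n-2}\big)\qquad\text{and}\qquad N_\alpha(n,m)=\Theta\big(m^{(n-1)/2}\big).$$

## 5 Perspectives

Three questions are not settled here. First, for even $n\ge4$ and $\alpha>1$, Theorems 4.1 and 4.2 leave a gap between the orders $m^{n/2-1}$ and $m^{n/2}$, and Theorem 4.2 does not cover $n=3$.

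Second, our lower bounds concern selections and formulae which are independent of the norm, or invariant in the sense of Remark 3.1(ii). They do not bound the running time of an arbitrary algorithm for one prescribed norm. In the opposite direction, it would be useful to construct a set $V$ as in Theorem 3.1 in time close to $m^{n-2}$.

Third, the proofs of Lemmas 3.2 and 3.3 use the fact that the RHS ranges over a box which is symmetric about the origin. We have not studied other norms on the RHS, nor perturbations of the vectors $a_i$.

## 6 Conclusions

For fixed $n\ge3$, the $O(m^n)$ minimal KKT index sets in the formula of [1] can always be reduced to $O(m^{n-2})$ while keeping the formula exact for all norms on the variables. No smaller order is possible, even if the formula is replaced with an arbitrary distance formula of the form (9).

Uniqueness of the optimal solution does not affect this order, but it does affect estimates within a fixed factor. These need a number of index sets independent of $m$ when the solution is unique. For odd $n\ge5$, they need of the order of $m^{(n-1)/2}$ in the worst case, which occurs already when the optimal set is a half-line.
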